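# A Short Proof of the Characterization of Minimal Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yıldız and Cornuéjols studied an infinite integer programming model whose basic variables range over an arbitrary nonempty set $S$. They showed that its minimal cut-generating functions are the subadditive functions that vanish at the origin and satisfy a generalized symmetry condition. We give a shorter proof of this theorem in its full generality. Minimality amounts to a single fixed-point equation, which says that every coefficient equals its own lifting coefficient, and all three conditions can be read from this equation. When $S$ contains the origin and is closed under addition, the same equation gives a short proof of their characterization of restricted minimal functions. For $S=\mathbb{Z}^n$, it gives the theorem of Gomory and Johnson on nonnegative minimal functions.

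## 1 Introduction

A general-purpose cut is computed from a simplex tableau without any knowledge of the problem behind it. Gomory and Johnson [GJ72] and Johnson [Joh74] described such cuts by functions that assign a coefficient to each nonbasic column, and they determined the undominated nonnegative functions for the corner relaxation. Yıldız and Cornuéjols [YC16] extended this result to functions of either sign and to arbitrary constraints on the basic variables. The purpose of this note is to simplify the proof of their main theorem.

Fix a nonempty set $S\subset\mathbb{R}^n$ and a point $f\in\mathbb{R}^n\setminus S$. The model of [YC16] has one integer nonbasic variable for each possible column:

$$
x=f+\sum_{r\in\mathbb{R}^n} r\,y_r,\qquad x\in S,\qquad y:\mathbb{R}^n\to\mathbb{Z}_+ \text{ with finite support}. \tag{1}
$$

The choice $S=\mathbb{Z}^n$ gives the Gomory–Johnson model, while $S=\mathbb{Z}^n_+$ also keeps the sign constraints on the basic variables. We call $\pi:\mathbb{R}^n\to\mathbb{R}$ a *cut-generating function* if every solution of (1) satisfies $\sum_r\pi(r)y_r\ge 1$.

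### 1.1 Minimal Functions

A cut-generating function $\pi$ is *minimal* if the only cut-generating function $\pi'\le\pi$ is $\pi$ itself. *Subadditivity* of $\pi$ means that $\pi(r+r')\le\pi(r)+\pi(r')$ for all $r,r'\in\mathbb{R}^n$. With $\mathbb{Z}_{++}=\{1,2,\dots\}$, the *generalized symmetry condition* of [YC16] reads

$$
\pi(r)=\sup\left\{\frac{1-\pi(x-f-kr)}{k}\;:\;x\in S,\ k\in\mathbb{Z}_{++}\right\}\quad\text{for all } r\in\mathbb{R}^n. \tag{2}
$$

**Theorem 1** (Yıldız and Cornuéjols [YC16, Theorem 2]). *For any nonempty $S\subset\mathbb{R}^n$ and any $f\notin S$, the minimal cut-generating functions for (1) are exactly the subadditive functions $\pi:\mathbb{R}^n\to\mathbb{R}$ that satisfy $\pi(0)=0$ and (2).*

The proof in [YC16] establishes the three necessary conditions one after another (Lemmas 10–12). Each lemma constructs a different modification of $\pi$ and verifies that it is a cut-generating function, and the second and third lemmas rely on the ones before them. Sufficiency is then proved by a separate argument. That argument invokes Zorn's Lemma, although it does not need to.

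The other proofs we know have the same plan. For the Gomory–Johnson case, see Basu, Conforti, and Di Summa [BCD15, Section 5.1]. Köppe and Wang [KW18, Proposition 4] prove an analogue for dual-feasible functions. They avoid Zorn's Lemma, but they too need the first two conditions in advance, and quote them from earlier work.

We reverse the order of the argument. Subadditivity is needed in advance only because (2) represents all the remaining columns of a solution by the single vector $x-f-kr$. If these columns are kept separate, the resulting equation is equivalent to minimality directly from the definitions. One modification of $\pi$ then suffices in place of three. The condition $\pi(0)=0$ follows by evaluating the equation at the origin, and subadditivity follows by a substitution in it. The complete proof is in Section 2 and uses no outside result.

The ingredients have a history. The supremum we use is a form of the lifting coefficient of an integer variable; see Padberg [Pad73] and Wolsey [Wol76]. Dey and Wolsey [DW10] used its single-vector version to lift functions for continuous variables; see also Basu, Dey, and Paat [BDP16, equation (3.1)]. Our one modification of $\pi$ is adapted from [YC16, Lemma 12]. Trading a column $r+r'$ for the two columns $r$ and $r'$ goes back to [GJ72]. Our contribution is to prove the fixed-point equation first and deduce everything else from it.

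### 1.2 Restricted Minimal Functions

A cut-generating function $\pi$ is *restricted minimal* if $\pi\ge\beta\pi'$, with $\beta\ge1$ and $\pi'$ a cut-generating function, forces $\pi'=\pi$. A function $\pi$ is *symmetric* if $\pi(r)+\pi(-f-r)=1$ for all $r$. It is *nondecreasing with respect to $S$* if $\pi(r)\le\pi(r+w)$ for all $r\in\mathbb{R}^n$ and $w\in S$. The next theorem connects Theorem 1 with the classical symmetry condition.

**Theorem 2.** *Suppose $0\in S$ and $S+S\subset S$. The restricted minimal cut-generating functions for (1) are exactly the subadditive, symmetric functions $\pi:\mathbb{R}^n\to\mathbb{R}$ that satisfy $\pi(0)=0$ and are nondecreasing with respect to $S$.*

When $S$ is the set of mixed-integer points in a closed convex cone, this is [YC16, Theorem 7], which extends work of Bachem, Johnson, and Schrader [BJS82] on $S=\{0\}$. The proof in [YC16] distinguishes whether the supremum in (2) is attained, and studies the growth of $\pi$ along rays when it is not. The analogous proof in [KW18, Theorem 3] does the same. In Section 3, we replace this analysis with the construction of one feasible solution.

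## 2 Characterizing Minimal Functions

We record a solution of (1) as a finite list of vectors in which $r$ appears $y_r$ times. For a list $A=(a^1,\dots,a^m)$, where repetitions and $m=0$ are allowed, write

$$
\sigma(A)=\sum_{i=1}^m a^i,\qquad \pi[A]=\sum_{i=1}^m\pi(a^i).
$$

Call $A$ *feasible* if $f+\sigma(A)\in S$. Thus $\pi$ is a cut-generating function if and only if $\pi[A]\ge1$ for every feasible list $A$.

A *completion* of $r\in\mathbb{R}^n$ is a pair $(k,A)$, with $k\in\mathbb{Z}_{++}$ and $A$ a list, such that $f+kr+\sigma(A)\in S$. The list $A$ may itself contain $r$. For any $\pi:\mathbb{R}^n\to\mathbb{R}$, define

$$
L\pi(r)=\sup\left\{\frac{1-\pi[A]}{k}\;:\;(k,A)\text{ is a completion of } r\right\}. \tag{3}
$$

Every $r$ has a completion because $S\neq\emptyset$, so $L\pi(r)>-\infty$. The inequality $L\pi\le\pi$ says that $k\pi(r)+\pi[A]\ge1$ whenever $k\ge 1$ copies of a vector $r$ form a feasible list together with $A$. Every feasible list has this form, since $f\notin S$ makes the empty list infeasible. Hence

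$$
\pi\text{ is a cut-generating function}\iff L\pi\le\pi. \tag{4}
$$

**Lemma 3.** *A function $\pi:\mathbb{R}^n\to\mathbb{R}$ is a minimal cut-generating function if and only if $L\pi=\pi$.*

*Proof.* Suppose $L\pi=\pi$. Then $\pi$ is a cut-generating function by (4). The operator $L$ reverses inequalities by (3), so any cut-generating function $\pi'\le\pi$ satisfies $\pi'\ge L\pi'\ge L\pi=\pi$. Thus $\pi$ is minimal.

Conversely, suppose $\pi$ is minimal and fix $r$. Let $\pi'$ agree with $\pi$ except that $\pi'(r)=L\pi(r)$. By (4), $\pi'$ is real-valued and $\pi'\le\pi$. Any feasible list consists of $k\ge0$ copies of $r$ and a list $A$ that does not contain $r$. The sum of $\pi'$ over it is $k\,L\pi(r)+\pi[A]$. This is at least $1$, by (3) if $k\ge1$ and because $\pi$ is a cut-generating function if $k=0$. So $\pi'$ is a cut-generating function, and minimality gives $L\pi(r)=\pi(r)$. $\square$

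**Proof of Theorem 1.** If $\pi$ is subadditive and $\pi(0)=0$, then $\pi(\sigma(A))\le\pi[A]$ for every list $A$, including the empty one. The supremum in (3) can then be restricted to the one-element lists $A=(x-f-kr)$ with $x\in S$. For such $\pi$, the equation $L\pi=\pi$ is therefore exactly (2). By Lemma 3, it remains to show that $L\pi=\pi$ implies $\pi(0)=0$ and subadditivity.

The completions of $0$ are the pairs $(k,A)$ with $A$ feasible and $k\in\mathbb{Z}_{++}$ arbitrary. Their numerators in (3) are nonpositive by (4), so letting $k\to\infty$ gives $\pi(0)=L\pi(0)=0$.

If $(k,A)$ is a completion of $r+r'$, then appending $k$ copies of $r'$ to $A$ gives a completion of $r$. Hence

$$
\frac{1-\pi[A]}{k}-\pi(r')\le L\pi(r)=\pi(r).
$$

Taking the supremum over $(k,A)$ gives $\pi(r+r')=L\pi(r+r')\le\pi(r)+\pi(r')$. $\square$

The proof uses only the additive structure of $\mathbb{R}^n$, so it holds in any abelian group. The next example shows why Lemma 3 needs (3) rather than (2).

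**Example 1.** The constant function $\pi=\frac12$ satisfies (2). It is not a cut-generating function, because the one-element list $(x-f)$ is feasible for any $x\in S$. Formula (3) detects this: taking $k=1$ and $A$ empty gives $L\pi(x-f)\ge1$.

## 3 Specializing to Sets Closed under Addition

Throughout this section, we assume $0\in S$ and $S+S\subset S$. In particular, the lists $(-f)$ and $(r,-f-r)$ are feasible.

### 3.1 The Case $0\in S$ and $S+S\subset S$

**Lemma 4.** *Let $\pi$ be a minimal cut-generating function. Then $\pi$ is nondecreasing with respect to $S$. If $\pi(-f)=1$, then $\pi$ is also symmetric.*

*Proof.* By Lemma 3, $\pi=L\pi$. For $w\in S$, every completion of $r$ is a completion of $r+w$. Hence $\pi(r)\le\pi(r+w)$.

Now suppose $\pi(-f)=1$, and let $r+r'=-f$. Since $(r,r')$ is feasible, $\pi(r)+\pi(r')\ge1$. For the reverse inequality, take completions $(k,A)$ of $r$ and $(\ell,B)$ of $r'$. Form a list $C$ from $\ell$ copies of $A$, $k$ copies of $B$, and $(k-1)(\ell-1)$ copies of $-f$. This list is feasible, because

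$$
f+\sigma(C)=\ell\bigl(f+kr+\sigma(A)\bigr)+k\bigl(f+\ell r'+\sigma(B)\bigr)\in S.
$$

Therefore $\ell\,\pi[A]+k\,\pi[B]+(k-1)(\ell-1)\ge1$, which rearranges to

$$
\frac{1-\pi[A]}{k}+\frac{1-\pi[B]}{\ell}\le1.
$$

Taking the supremum over both completions gives $\pi(r)+\pi(r')\le1$. $\square$

**Proof of Theorem 2.** If $\pi$ is subadditive and nondecreasing with respect to $S$, then

$$
\pi[A]\ge\pi(\sigma(A))\ge\pi(-f)\quad\text{for every feasible list }A, \tag{5}
$$

because $A$ is nonempty and $\sigma(A)\in -f+S$.

Let $\pi$ be restricted minimal. Taking $\beta=1$ in the definition shows that $\pi$ is minimal. By Theorem 1 and Lemma 4, it vanishes at $0$, is subadditive, and is nondecreasing with respect to $S$. Put $\beta=\pi(-f)\ge1$. By (5), $\pi/\beta$ is a cut-generating function, so restricted minimality gives $\pi/\beta=\pi$. Evaluating at $-f$ gives $\pi(-f)=1$, and Lemma 4 shows that $\pi$ is symmetric.

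Conversely, let $\pi$ have the four stated properties. Symmetry at $r=0$ gives $\pi(-f)=1$, so $\pi$ is a cut-generating function by (5). Suppose $\pi\ge\beta\pi'$, where $\beta\ge1$ and $\pi'$ is a cut-generating function. For every $r$,

$$
1=\pi(r)+\pi(-f-r)\ge\beta\bigl(\pi'(r)+\pi'(-f-r)\bigr)\ge\beta\ge 1.
$$

Equality holds throughout, so $\beta=1$ and $\pi'(r)=\pi(r)$. $\square$

### 3.2 The Case $S=\mathbb{Z}^n$

In the classical setting, only nonnegative functions are admitted, and minimality is understood within that class.

**Corollary 5** (Gomory and Johnson [GJ72], Johnson [Joh74]). *Let $S=\mathbb{Z}^n$. The minimal elements of the set of nonnegative cut-generating functions are exactly the nonnegative, subadditive, symmetric, $\mathbb{Z}^n$-periodic functions that vanish at $0$.*

*Proof.* These conditions are sufficient by Theorem 2. Conversely, let $\pi$ be minimal among nonnegative cut-generating functions. Since $\pi\ge0$, the function $\min\{\pi,1\}$ is also a nonnegative cut-generating function. Hence $\pi\le1$, and in particular $\pi(-f)=1$. Any cut-generating function $\pi'\le\pi$ satisfies $\pi'(r)\ge1-\pi'(-f-r)\ge0$, so $\pi$ is minimal among all cut-generating functions. Theorem 1 and Lemma 4 now give the stated conditions, since a function that is nondecreasing with respect to $\mathbb{Z}^n$ is $\mathbb{Z}^n$-periodic. $\square$

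## References

[BCD15] A. Basu, M. Conforti, and M. Di Summa. A geometric approach to cut-generating functions. *Mathematical Programming Ser. B*, 151:153–189, 2015. arXiv:1701.06692.

[BDP16] A. Basu, S.S. Dey, and J. Paat. Non-unique lifting of integer variables in minimal inequalities. arXiv:1605.06686, 2016.

[BJS82] A. Bachem, E.L. Johnson, and R. Schrader. A characterization of minimal valid inequalities for mixed integer programs. *Operations Research Letters*, 1:63–66, 1982.

[DW10] S.S. Dey and L.A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming Ser. B*, 124:143–174, 2010.

[GJ72] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85, 1972.

[Joh74] E.L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2:137–179, 1974.

[KW18] M. Köppe and J. Wang. Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591, 2018.

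[Pad73] M.W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

[Wol76] L.A. Wolsey. Facets and strong valid inequalities for integer programs. *Operations Research*, 24:367–372, 1976.

[YC16] S. Yıldız and G. Cornuéjols. Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41(4):1381–1403, 2016. Statement numbers refer to the manuscript of November 2015.
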